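# Why Does a Threshold Decide When to Break a Single Commitment?

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that is charged for every sample, but rewarded only if it is completed and succeeds, should sometimes be abandoned. Hüyük, Qian, and van der Schaar (2023) characterized when, for a single experiment with unit-variance Gaussian outcomes, a flat prior, a final Z-test, and a reward exceeding the total sampling cost. The optimal policy follows a threshold, this threshold is at most the greedy one, and the gap between the two has an explicit bound that decreases over time. Their proof carries five claims through backward induction. We prove the same result, under the same assumptions and with the same bound, by a short argument at one fixed time step. It requires one variance calculation and no Bellman equation. It also shows that the value function is neither convex nor concave at any decision time of any such instance.

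## 1 Introduction

A sponsor who is halfway through a clinical trial with disappointing results faces a difficult choice. Recruiting more patients is expensive, yet the treatment cannot be approved unless the trial is finished. A natural response is to compare the expected reward with the cost of all remaining patients. However, this comparison is too harsh, since recruiting the next patient does not oblige the sponsor to recruit the rest.

Hüyük et al. (2023) formalized such decisions as the *optimal commitment problem*. Their main theoretical result, given in three parts as their Propositions 2–4, concerns a single Gaussian experiment. It says that the optimal policy is a threshold rule, and it bounds how much more patient this rule is than the comparison above. Their proof derives a Bellman equation and then propagates monotonicity, two limits, a closed formula, and an upper bound backwards from the horizon. We ask: *Can the threshold be found at a given time step without analyzing the optimal decisions at later ones?*

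It can. Once future outcomes are measured relative to the current empirical mean, the experiment succeeds exactly when that mean exceeds a Gaussian *hurdle* whose law does not depend on it. The value of any fixed plan is then a multiple of a sub-distribution function of the hurdle, minus a constant. All three parts of the result can be read from this expression.

**Contributions** First, we reprove Propositions 2–4 of Hüyük et al. (2023) in full, in their single-experiment setting (Sections 2 and 3). One argument of three short steps gives all of them (Appendix A.1). Second, we extend their Proposition 1, on non-convexity, from one example to every instance of that setting (Appendix A.2). The three-part result is theirs and the tools are classical (Section 4). What we add is the simpler proof.

## 2 Single-commitment problem

We work in the setting of Section 3 of Hüyük et al. (2023).

**Experiment** An *instance* consists of an integer horizon $\tau\ge2$, a cost $C>0$ per sample, a reward $R>\tau C$, and a critical value $\alpha\in\mathbb R$. Given an unknown effect $\theta$, the outcomes $y_1,\dots,y_\tau$ are independent with law $\mathcal N(\theta,1)$. Write $\mu_t=(y_1+\dots+y_t)/t$. The reward is paid if all $\tau$ outcomes are collected and $\mu_\tau>\alpha/\sqrt\tau$.

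**Beliefs** After $t\ge1$ outcomes, $\theta$ has law $\mathcal N(\mu_t,1/t)$. This is the posterior under a flat prior, and it is the one used in the original analysis (see equation (15) there).

**Plans and values** Let $t\in\{1,\dots,\tau-1\}$. A *plan* is a stopping time $T$ of the sequence $y_{t+1},\dots,y_\tau$ with values in $\{t+1,\dots,\tau\}$. It is the index of the last outcome collected. The optimal Q-function and value function are

$$Q^*(t,\mu)=\sup_T\ \mathbb E\big[R\cdot\mathbb 1\{T=\tau,\ \mu_\tau>\alpha/\sqrt\tau\}-C\,(T-t)\ \big|\ \mu_t=\mu\big] \tag{1}$$

and $V^*(t,\mu)=\max\{0,Q^*(t,\mu)\}$. Let $V^{(0)}(t,\mu)$ be the expectation in (1) for the plan $T\equiv\tau$, which never abandons the experiment.

**Policies** Stopping at once is worth zero. The *optimal policy* $\pi^*$ therefore continues if and only if $Q^*(t,\mu_t)>0$. The *greedy policy* $\pi^{\text{greedy}}$ continues if and only if $V^{(0)}(t,\mu_t)>0$. These are the policies of the original paper, with the same treatment of ties (see Appendix B).

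## 3 Main results: When is a commitment worth keeping?

We keep the original names and numbering of the propositions, and prove them in Appendix A. Each holds for every instance of Section 2 and every $t\in\{1,\dots,\tau-1\}$. Let $F$ be the standard normal distribution function, and put

$$\sigma_t=\sqrt{1/t-1/\tau}\,,\qquad m_t(k)=\alpha/\sqrt\tau+\sigma_t\,F^{-1}(kC/R)\quad\text{for }1\le k\le\tau-t. \tag{2}$$

These numbers are finite because $0<kC<R$. As the proof shows, $m_t(k)$ is the empirical mean at which the expected reward from finishing pays for exactly $k$ samples.

**Proposition 1 (Non-convexity).** *Neither $V^*(t,\cdot)$ nor $-V^*(t,\cdot)$ is convex on $\mathbb R$.*

The reason is that the reward is capped, while the empirical mean ranges over the whole line. The next three propositions form the main result.

**Proposition 2 (Thresholding).** *There is a $\mu_t^*\in\mathbb R$ such that $\pi^*$ continues at $(t,\mu)$ exactly when $\mu>\mu_t^*$.*

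Intuitively, an experimenter with better data can imitate one with worse data, by reacting in the same way to the same deviations from the current mean. The imitation has the same cost and succeeds at least as often.

**Proposition 3 (Optimism).** *The policy $\pi^{\text{greedy}}$ continues at $(t,\mu)$ exactly when $\mu>\mu_t^{\text{greedy}}$, where $\mu_t^{\text{greedy}}=m_t(\tau-t)$. Furthermore, $\mu_t^*\le\mu_t^{\text{greedy}}$. Equivalently, $\pi^*$ continues wherever $\pi^{\text{greedy}}$ does.*

Finishing unconditionally is one of the available plans, so if it is profitable then continuing is too.

**Proposition 4 (Decreasing optimism).** *The thresholds satisfy*

$$|\mu_t^*-\mu_t^{\text{greedy}}|\le\sqrt{1/t-1/\tau}\,\Big(F^{-1}\big((\tau-t)C/R\big)-F^{-1}(C/R)\Big). \tag{3}$$

*The right-hand side is strictly decreasing in $t$ and vanishes at $t=\tau-1$.*

Intuitively, no plan can do better than paying for one sample and receiving all the others for free. The optimal threshold thus lies between the break-even points for one sample and for $\tau-t$ samples. As in the original result, it is the bound that is asserted to decrease, rather than the gap itself.

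## 4 Related work

**Optimal commitment** The closest work is Appendix I of Hüyük et al. (2023), which is the only earlier proof of these propositions that we know of. The two bounds on $Q^*$ in (6) below, and their use in locating $\mu_t^*$, appear in their Appendix I.4. There, the closed form of the lower bound takes one induction, the upper bound takes a second, and the existence of the threshold takes three more. Table 1 lists what replaces each step. We use none of their intermediate results.

Table 1: **Comparison of the two proofs.** The original proof passes between consecutive time steps, whereas the present one stays at a single step.

| Ingredient | Hüyük et al. (2023) | This paper |
|---|---|---|
| Transition law and Bellman equation | Derived in I.1 | Not needed |
| Monotonicity in $\mu$ | Induction (I.2) | The event $\{H<\mu\}$ grows with $\mu$ |
| Limits of $Q^*$ at $\pm\infty$ | Two inductions with integral estimates (I.2) | Not needed |
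| Formula for $V^{(0)}$ | Induction with Gaussian convolutions (I.3) | Variance of the hurdle $H$ |
| Upper bound on $Q^*$ | Induction (I.4) | Every plan pays for a sample |
| Non-convexity | Calculation in one example (I.1) | $V^*$ is bounded and non-constant |

**Sequential testing and optimal stopping** Studying one rule at a time and then taking an envelope is a classical method. Arrow et al. (1949) use it in sequential testing, where the risk of a fixed rule is linear in the prior. Running the same stopping time on the same noise from different starting points is a standard coupling; see Assing et al. (2014) and Hobson (2020, Section 3.2). Our proof combines these two ideas. The coupling here is only a translation, so no general comparison theorem is required.

**Futility stopping** The probability $\mathbb P\{H<\mu\}$ in our proof is the *predictive power* of the experiment, a familiar quantity in trial monitoring (Spiegelhalter et al., 1986). Its Gaussian formula is well known, and we rederive it in Step 1.

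## 5 Conclusion

For a single Gaussian experiment under a flat prior, the optimal policy continues when the predictive power exceeds a cutoff between $C/R$ and $(\tau-t)C/R$. Two facts explain this: a fixed plan can only benefit from a higher starting mean, and every plan pays for between one and $\tau-t$ further samples. Like the original theory, our argument does not cover switching among several experiments.

## A Proofs of propositions

### A.1 Proof of Propositions 2–4

Fix $t\in\{1,\dots,\tau-1\}$ and condition on $\mu_t=\mu$.

**Step 1: Center the outcomes.** For $t<j\le\tau$, put

$$z_j=y_j-\mu=(\theta-\mu)+(y_j-\theta).$$

Here $\theta-\mu\sim\mathcal N(0,1/t)$, and the variables $y_j-\theta$ are standard normal, independent of each other and of $\theta$. Hence the law of $z=(z_{t+1},\dots,z_\tau)$ does not depend on $\mu$. Observing $y_j$ is equivalent to observing $z_j$, so for every $\mu$ the plans are exactly the stopping times of $z$ with values in $\{t+1,\dots,\tau\}$.

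Since $\mu_\tau=\mu+\frac1\tau\sum_j z_j$, the final test succeeds exactly when $\mu$ exceeds the hurdle

$$H=\frac{\alpha}{\sqrt\tau}-\frac1\tau\sum_{j=t+1}^{\tau}z_j .$$

This variable is Gaussian, with mean $\alpha/\sqrt\tau$ and variance $\big((\tau-t)^2/t+(\tau-t)\big)/\tau^2=\sigma_t^2>0$. By (2),

$$R\cdot\mathbb P\{H<\mu\}>kC\iff\mu>m_t(k). \tag{4}$$

Definition (1) now reads

$$Q^*(t,\mu)=\sup_T J_T(\mu),\qquad J_T(\mu)=R\cdot\mathbb P\{T=\tau,\ H<\mu\}-C\cdot\mathbb E[T-t], \tag{5}$$

where neither the family of plans nor the joint law of $(T,H)$ depends on $\mu$.

**Step 2: Find the shape of the continuation set.** Each $J_T$ is non-decreasing, and it is continuous because $H$ has no atoms. So each set $\{\mu:J_T(\mu)>0\}$ is open and upward closed. The same is then true of their union

$$S=\bigcup_T\{\mu:J_T(\mu)>0\}=\{\mu:Q^*(t,\mu)>0\},$$

which is the set on which $\pi^*$ continues.

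**Step 3: Locate its endpoint.** In (5), take $T\equiv\tau$ for a lower bound. For an upper bound, drop the condition $T=\tau$ and use $T-t\ge1$. This gives

$$R\cdot\mathbb P\{H<\mu\}-(\tau-t)C\;=\;V^{(0)}(t,\mu)\;\le\;Q^*(t,\mu)\;\le\;R\cdot\mathbb P\{H<\mu\}-C. \tag{6}$$

By (4), it follows that

$$\big(m_t(\tau-t),\infty\big)\;=\;\{\mu:V^{(0)}(t,\mu)>0\}\;\subseteq\;S\;\subseteq\;\big(m_t(1),\infty\big).$$

In particular, $S$ is non-empty and bounded below. By Step 2, $S=(\mu_t^*,\infty)$ with $\mu_t^*=\inf S$, and the inclusions give

$$m_t(1)\;\le\;\mu_t^*\;\le\;m_t(\tau-t)\;=\;\mu_t^{\text{greedy}}.$$

This proves Propositions 2 and 3. It also proves (3), whose right-hand side is $m_t(\tau-t)-m_t(1)$. Finally, the first factor in (3) is positive and decreasing in $t$, while the second is non-negative, strictly decreasing, and zero at $t=\tau-1$. This completes Proposition 4. □

### A.2 Proof of Proposition 1

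By (6) and Proposition 2, the function $V^*(t,\cdot)$ takes values in $[0,R]$, vanishes at $\mu_t^*$, and is positive to the right of $\mu_t^*$. So both $V^*(t,\cdot)$ and its negative are bounded and non-constant. A non-constant convex function on $\mathbb R$ is unbounded, because it has a secant line of non-zero slope and lies on or above that line outside the interval defining the secant. Hence neither function is convex. □

## B Discussion on the formulation

Before stating their propositions, Hüyük et al. (2023) take as given an optimal policy that depends only on $(t,\mu_t)$. They define $Q^*$ as the value of taking one more sample and then following that policy. For completeness, we check that such a policy exists and that their definition agrees with (1). This is the usual finite-horizon verification (Chow et al., 1971), and Appendix A does not rely on it.

Set $V^*(\tau,\mu)=R\cdot\mathbb 1\{\mu>\alpha/\sqrt\tau\}$. The policy $\pi^*$ of Section 2 is measurable by Proposition 2. We claim that, from time $t$ onwards, it earns $V^*(t,\mu_t)$ in conditional expectation and that no policy earns more.

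This is clear for $t=\tau$. Suppose that it holds at $t+1$. Conditionally on $y_1,\dots,y_{t+1}$, every plan earns at most $V^*(t+1,\mu_{t+1})$ from time $t+1$ onwards, with equality if it follows $\pi^*$. Taking one sample and then following $\pi^*$ therefore attains the supremum in (1). The only alternative to a plan is to stop, which earns zero, and $\pi^*$ chooses the better of these two values. The claim thus holds at $t$, and the two definitions agree. □
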